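# An Elementary Convergence Proof for Personalized Convolutional Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Convolutional Dictionary Learning (PerCDL) describes the time series of a population through a common atom that each individual transforms in their own way. Its main guarantee, due to Roques et al. (2025), is that the maximum likelihood estimator of this atom is eventually unique, is Gaussian, and converges at the inverse square root of the total number of observations. The original proof rests on a weighted strong law of large numbers. This note proves the full theorem without invoking any law of large numbers or concentration inequality. Only a lower bound on a Gram matrix is needed, so its large summands can be discarded, and one fourth-moment expansion controls the rest. The argument gives the sharp constant and also applies in cases where the weighted strong law is false.

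## 1 INTRODUCTION

Convolutional Dictionary Learning (CDL) represents a long signal by short patterns, or *atoms*, that recur along it. In physiological recordings, a pattern such as the gait cycle varies from one person to the next. Personalized CDL (PerCDL; Roques et al., 2025) accounts for this by writing each individual's atom as a transformation of a common one, for instance by a time warp or a rotation.

Sharing an atom has a statistical benefit. With $S$ individuals observed $p$ times each, an individual average has error of order $1/\sqrt p$. Roques et al. (2025, Theorem 1) show that, when the transformations are known, the Maximum Likelihood Estimator (MLE) of the common atom has error of order $1/\sqrt{Sp}$.

Their proof establishes the almost sure convergence of a normalized Gram matrix through the weighted strong law of Jamison et al. (1965), a result that contains Kolmogorov's strong law. The hard part of such laws is to control the large values of a variable that is only integrable. In PerCDL this work can be skipped: each individual adds a positive semidefinite matrix to the Gram matrix, so a large contribution can only help the estimator.

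- We bound the smallest eigenvalue of the Gram matrix from below by a direct computation (Lemma 1).
- We deduce the theorem of Roques et al. under its original assumptions, for almost every sequence of individual parameters and with the sharp constant (Theorem 1). The whole proof is Appendix A, which relies on no cited result.
- We show that the same computation tolerates non-integrable transformations and unbounded numbers of observations (Appendix B).

## 2 ESTIMATION OF THE COMMON ATOM

**Notations.** We write $[S]=\{1,\dots,S\}$. Vectors carry the Euclidean inner product and matrices the Frobenius one. Both are denoted by $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. The smallest eigenvalue of a symmetric matrix $B$ is $\lambda_{\min}(B)=\min_{\|v\|=1}v^\top Bv$.

### 2.1 The PerCDL Model

**Theoretical Setup.** We use the model of Roques et al. (2025, Section 2.5). An atom with $L$ samples and $P$ channels is viewed as a vector of $\mathbb R^d$, where $d=LP$. The individual parameters $\boldsymbol A=(\boldsymbol a_*^s)_{s\ge1}$ are i.i.d. in $\mathbb R^M$. A measurable map $\mathcal L:\mathbb R^M\to\mathbb R^{d\times d}$ gives the transformations $\mathcal L_s=\mathcal L(\boldsymbol a_*^s)$, which may act on time, on channels, or on both. Individual $s$ provides a deterministic number $p_s\ge1$ of observations of the common atom $\boldsymbol\phi_*\in\mathbb R^d$:

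$$
\boldsymbol y^s[j]=\mathcal L_s\boldsymbol\phi_*+\boldsymbol\epsilon^s[j],\qquad j\in[p_s]. \tag{1}
$$

The noise vectors are i.i.d. $\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$, and are independent of $\boldsymbol A$. We set

$$
G_s=\mathcal L_s^\top\mathcal L_s,\qquad \Sigma_S=\sum_{s=1}^Sp_sG_s,\qquad n_S=\sum_{s=1}^Sp_s .
$$

**The Estimator.** The parameters $\boldsymbol A$ are known, and $\mathbb P_{\boldsymbol A}$ denotes probability conditional on them. The MLE $\hat{\boldsymbol\phi}_S$ maximizes over $\mathbb R^d$ the likelihood of the data from the first $S$ individuals. If there are several maximizers, we take the one of least norm.

### 2.2 Theoretical Guarantees: A One-Sided Bound Suffices

The two assumptions are those of Roques et al.

**H1.** $\mathbb E\|G_1\|<\infty$ and $\rho=\lambda_{\min}(\mathbb EG_1)>0$.

**H2.** The counts satisfy $1\le p_s\le C$ for all $s$, where $C$ is a finite constant.

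They enter only through the following bound.

**Lemma 1.** *Under **H1** and **H2**, almost surely,*

$$
\liminf_{S\to\infty}\frac{\lambda_{\min}(\Sigma_S)}{n_S}\ge\rho .
$$

Least squares algebra then gives the main result.

**Theorem 1.** *Assume **H1** and **H2**. For almost every $\boldsymbol A$, the following statements hold.*

*(i) There is an integer $\tilde S$ such that $\Sigma_S$ is invertible for all $S\ge\tilde S$.*

*(ii) For $S\ge\tilde S$, the likelihood has a unique maximizer and, under $\mathbb P_{\boldsymbol A}$,*

$$
\hat{\boldsymbol\phi}_S=\Sigma_S^{-1}\sum_{s=1}^S\sum_{j=1}^{p_s}\mathcal L_s^\top\boldsymbol y^s[j]\ \sim\ \mathcal N\big(\boldsymbol\phi_*,\sigma^2\Sigma_S^{-1}\big).
$$

*(iii) For every $t>0$, with $\boldsymbol g\sim\mathcal N(0,I_d)$,*

$$
\limsup_{S\to\infty}\ \mathbb P_{\boldsymbol A}\!\left(\|\hat{\boldsymbol\phi}_S-\boldsymbol\phi_*\|>\frac{t\sigma}{\sqrt{\rho\,n_S}}\right)\le\mathbb P(\|\boldsymbol g\|>t). \tag{2}
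$$

*Inequality (2) also holds with the unconditional probability $\mathbb P$ in place of $\mathbb P_{\boldsymbol A}$.*

**Relation to the Original Statement.** Theorem 1 covers both Theorem 1 of Roques et al. and the fuller version in their appendix (their Theorem 2). They print the covariance as $\Sigma_S^{-1}$, which is the case $\sigma=1$. They print the rate as $\mathcal O(1/(\rho\sqrt{n_S}))$ in probability. This follows from (2), because $1/\sqrt{\rho n_S}=\sqrt\rho/(\rho\sqrt{n_S})$ and the right side of (2) vanishes as $t\to\infty$. The bound (2) does not involve $C$, and it is an equality when $\mathcal L\equiv\sqrt\rho\,I_d$.

**Idea of the Proof.** Delete from $\Sigma_S$ every individual with $\|G_s\|>R$, for a fixed $R$. This can only decrease $\lambda_{\min}(\Sigma_S)$, so the deleted sum never has to be estimated. The remaining terms are bounded, and expanding a fourth power shows that their fluctuation is $o(n_S)$. Appendix A gives the complete argument.

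## 3 DISCUSSION

### 3.1 Related Works

The closest work is Roques et al. (2025), which contains the only earlier proof of the theorem that we know. It uses Theorem 3 of Jamison et al. (1965): for positive weights with $n_S\to\infty$, the averages $n_S^{-1}\sum_{s\le S}p_s\xi_s$ converge almost surely to $\mathbb E\xi_1$ for every integrable i.i.d. sequence $(\xi_s)$ if and only if

$$
\#\{S:\ n_S/p_S\le x\}=\mathcal O(x)\quad\text{as }x\to\infty. \tag{3}
$$

Roques et al. verify (3), obtain the limit of $\Sigma_S/n_S$, and use the openness of the set of invertible matrices. Lemma 1 replaces these steps together with the cited theorem. The least squares computation is standard and is common to both proofs.

One could also reduce to Kolmogorov's unweighted strong law. Replacing each $p_s$ by $1$ does so at the cost of a factor up to $\sqrt C$ in (2), and grouping individuals by their value of $p_s$ avoids that loss. Both reductions leave the work inside the strong law. Its short proofs use moving truncation levels and geometric subsequences (Etemadi, 1981), or random walk duality and optional stopping (Curien, 2021). Appendix A needs none of these devices and handles the weights directly.

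The two ingredients that we do use are classical. The fourth-moment argument goes back to Cantelli (1917), and we sum it as in Williams (1991, Chapter 7). Truncation at a fixed level is the textbook way to bound averages of nonnegative variables from below (Durrett, 2019, Section 2.4), and is also the first step of Curien (2021). Oliveira (2013) and Mourtada (2019) truncate positive semidefinite matrices in their analyses of least squares, and Oliveira stresses that only the lower tail of the Gram matrix matters. They obtain finite-sample bounds under further moment or small-ball assumptions. Our contribution is the observation that these two ingredients alone give the entire PerCDL guarantee.

### 3.2 Conclusion

The convergence of the common atom follows from positivity and one moment expansion. This route is not a reproof of the weighted strong law, since it remains valid for counts that violate (3) (Appendix B). As in the original theorem, the individual parameters and the pattern locations are taken as known. Their joint estimation with the atom is not addressed here.

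## A COMPLETE PROOF OF THE THEORETICAL GUARANTEES

### A.1 Proof of Lemma 1

Fix an integer $R\ge1$ and let

$$
H_s=G_s\mathbf 1_{\{\|G_s\|\le R\}},\qquad \rho_R=\lambda_{\min}(\mathbb EH_1),\qquad Z_s=H_s-\mathbb EH_1,\qquad D_S=\sum_{s=1}^Sp_sZ_s .
$$

Each $G_s-H_s$ is positive semidefinite. Hence, for every unit vector $v$,

$$
v^\top\Sigma_Sv\ \ge\ v^\top\big(n_S\,\mathbb EH_1+D_S\big)v\ \ge\ \rho_R\,n_S-\|D_S\|. \tag{4}
$$

The $Z_s$ are independent, centered, and of norm at most $2R$. Therefore

$$
\mathbb E\|D_S\|^4=\sum_{i,j,k,l\in[S]}p_ip_jp_kp_l\,\mathbb E\big[\langle Z_i,Z_j\rangle\langle Z_k,Z_l\rangle\big]\le3(2R)^4\Big(\sum_{s=1}^Sp_s^2\Big)^2. \tag{5}
$$

Indeed, a term vanishes if some index occurs exactly once. In every other term the four indices are equal in pairs, and there are three ways to pair them.

By **H2**, $\sum_{s\le S}p_s^2\le Cn_S$ and $n_S\ge S$, so

$$
\mathbb E\sum_{S\ge1}\Big(\frac{\|D_S\|}{n_S}\Big)^4\le3(2R)^4C^2\sum_{S\ge1}\frac1{S^2}<\infty. \tag{6}
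$$

The series on the left is thus almost surely finite, and its terms tend to zero. By (4), almost surely, $\liminf_S\lambda_{\min}(\Sigma_S)/n_S\ge\rho_R$ for all integers $R\ge1$. As $R\to\infty$, dominated convergence gives $\mathbb EH_1\to\mathbb EG_1$, and so $\rho_R\to\rho$. ∎

### A.2 Proof of Theorem 1

Fix $\boldsymbol A$ for which the bound of Lemma 1 holds. Since $\rho>0$, we have $\lambda_{\min}(\Sigma_S)>0$ for all large $S$. This is (i).

For such $S$, stack the equations (1) as $\boldsymbol y=X\boldsymbol\phi_*+\boldsymbol\epsilon$, so that $X^\top X=\Sigma_S$. Maximizing the likelihood amounts to minimizing the strictly convex function $\boldsymbol\phi\mapsto\|\boldsymbol y-X\boldsymbol\phi\|^2$. Its unique minimizer is

$$
\hat{\boldsymbol\phi}_S=\Sigma_S^{-1}X^\top\boldsymbol y=\boldsymbol\phi_*+\Sigma_S^{-1}X^\top\boldsymbol\epsilon .
$$

Under $\mathbb P_{\boldsymbol A}$, this vector is Gaussian with mean $\boldsymbol\phi_*$ and covariance $\sigma^2\Sigma_S^{-1}X^\top X\Sigma_S^{-1}=\sigma^2\Sigma_S^{-1}$. This is (ii).

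The error thus has the law of $\sigma\Sigma_S^{-1/2}\boldsymbol g$, whose norm is at most $\sigma\|\boldsymbol g\|/\sqrt{\lambda_{\min}(\Sigma_S)}$. Let $0<c<1$. By Lemma 1, $\lambda_{\min}(\Sigma_S)\ge c^2\rho\,n_S$ for all large $S$, and the probability on the left of (2) is then at most $\mathbb P(\|\boldsymbol g\|>ct)$. Since $\|\boldsymbol g\|$ has a density, letting $c\uparrow1$ proves (iii). Averaging over $\boldsymbol A$ with the reverse Fatou lemma gives the unconditional version. ∎

## B WEAKER ASSUMPTIONS

This appendix is not needed for Theorem 1. It records two weaker conditions under which the same proof works.

**H1′.** $\mathbb P(\mathcal L_1v\ne0)>0$ for every $v\ne0$.

**H2′.** $\sum_{S\ge1}\big(n_S^{-2}\sum_{s\le S}p_s^2\big)^2<\infty$.

**Proposition 2.** *Theorem 1 holds under **H1** and **H2′**. Under **H1′** and **H2′**, there is an $R$ with $\rho_R>0$, and Theorem 1 holds with $\rho_R$ in place of $\rho$. If **H1′** fails, then almost surely every $\Sigma_S$ is singular.*

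*Proof.* Assumption **H2** served only to make the expectation in (6) finite. By (5), **H2′** does the same. This proves the first claim.

The bound $\liminf_S\lambda_{\min}(\Sigma_S)/n_S\ge\rho_R$ was obtained without **H1**, and Appendix A.2 uses nothing else once $\rho_R>0$. Let $K_R$ be the kernel of $\mathbb E[G_1\mathbf 1_{\{\|G_1\|\le R\}}]$. It consists of the vectors $v$ such that $\mathcal L_1v=0$ almost surely on $\{\|G_1\|\le R\}$. These subspaces of $\mathbb R^d$ decrease with $R$, so they are eventually constant. Under **H1′** their intersection is $\{0\}$. Hence $K_R=\{0\}$ for large $R$, that is, $\rho_R>0$.

If **H1′** fails for some $v\ne0$, then almost surely $\mathcal L_sv=0$ for all $s$, and so $\Sigma_Sv=0$ for all $S$. ∎

**Beyond the Weighted Strong Law.** Take $p_s=\lceil\exp(s^{1/3})\rceil$. Comparison with an integral gives $n_S/p_S\sim3S^{2/3}$. The counts are nondecreasing, so $n_S^{-2}\sum_{s\le S}p_s^2\le p_S/n_S$. The series in **H2′** therefore has terms $\mathcal O(S^{-4/3})$ and converges. On the other hand, the counting function in (3) grows like $x^{3/2}$. For these counts the weighted strong law fails for some integrable distribution, while the conclusions of Theorem 1 hold for every model satisfying **H1**.
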